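\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\He}{\mathcal{H}_e}
\newcommand{\Reach}{\mathcal{R}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Nonseparable sub-Riemannian structures on groups of diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Hilbert space of vector fields on a connected manifold with bounded geometry generates a group of diffeomorphisms with a complete right-invariant sub-Riemannian distance. We ask whether this metric space is separable. We prove that it is not, provided that the vector fields are smooth, the group is transitive, and the $\mathcal{C}^1_{\mathrm{loc}}$ closure of the Hilbert space is stable under cutoffs. This covers the Gaussian kernel of shape analysis and its bracket-generating variants. Under these assumptions, no ball is covered by countably many balls of a fixed smaller radius, and left translations have arbitrarily large jumps. The same conclusions hold for a generic pair of smooth vector fields on a compact manifold. The proofs rest on an automatic analyticity theorem.
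\end{abstract}

\tableofcontents

\section{Introduction}
This paper is concerned with the topology defined by a strong right-invariant sub-Riemannian structure on a group of diffeomorphisms, in the sense of Arguill\`ere and Tr\'elat \cite{AT}. Such a structure is given by a Hilbert space $\He$ of vector fields of Sobolev class $H^s$ on a manifold $M$. The flows of time-dependent elements of $\He$ are the horizontal curves. Their end-points form a subgroup $\Reach$ of the group $\mathcal{D}^s(M)$ of $H^s$ diffeomorphisms, and minimizing the length defines a complete distance $d_{SR}$ on $\Reach$. In shape analysis, where this construction originates (see \cite{T,Y}), $\Reach$ is the space of admissible deformations and $\He$ is most often defined by a Gaussian kernel.

\medskip

In finite dimension, a reachable set is an immersed submanifold by the orbit theorem \cite{Su}, and a bracket-generating sub-Riemannian distance induces the manifold topology. Both facts have counterparts for Sobolev spaces. Bruveris and Vialard \cite{BV} proved that the space of all $H^s$ vector fields on $\R^d$ generates $\mathcal{D}^s(\R^d)$, so that $\Reach$ is a topological group. After the controllability theorem of Agrachev and Caponigro \cite{AC}, it was shown in \cite[Theorem 6]{AT} that the $H^s$ sections of a bracket-generating distribution on a compact manifold generate $\mathcal{D}^s(M)$ with its usual topology (see also \cite{Ar}). Nenning and Rainer \cite{NR2} identified the groups generated by many non-normable spaces of smooth vector fields, and they are Lie groups.

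These results do not apply to a Hilbert space of \emph{smooth} vector fields such as the Gaussian one. The horizontal distribution is then dense and not closed, and it is pointed out in \cite{AT} that the topology of $d_{SR}$ might not be that of a manifold. We ask a more elementary question: \emph{is $(\Reach,d_{SR})$ separable?} One would expect so, since the controls form a separable Hilbert space and the balls are compact for locally uniform convergence.

\medskip

The answer is negative. Assume that the elements of $\He$ are smooth, that $\Reach$ is transitive on $M$, and that the product of an element of $\He$ by a cutoff function can be approximated in $\mathcal{C}^1_{\mathrm{loc}}$ by elements of $\He$. We prove that, \emph{for all $0<r'<r$, a ball of radius $r$ cannot be covered by countably many balls of radius $r'$}. Moreover, $(\Reach,d_{SR})$ is not a topological group. The orbit theorem fails too: $\Reach$ has no structure of separable Banach or Fr\'echet manifold for which the right translations and the inclusion in $\mathcal{D}^s(M)$ are continuous. We assume neither analyticity nor any symmetry of the kernel.

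Discontinuous translations are known for groups of H\"older diffeomorphisms \cite{NR1}, whose model space is itself nonseparable, and for some ultradifferentiable groups (see \cite[Remark 2.4]{BHM}). A related phenomenon is that the limit of the free Carnot groups of increasing step is a real tree \cite{LZ}. We are not aware of an earlier result on the nonseparability of the group generated by a kernel.

\medskip

The proof has two parts. First, if a ball admits a countable covering as above, then every conjugation maps a small ball into one fixed ball. Conjugating by the iterates of a contraction, we deduce that the elements of $\He$ and all their conjugates are \emph{entire} in suitable charts. Second, we transport these fields along a heteroclinic orbit and obtain entire functions of exponential type. The Paley--Wiener theorem forces them to span a finite-dimensional space, which contradicts the assumption on cutoffs.

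Without that assumption, the same argument gives an alternative. For a smooth transitive structure containing a vector field with an orbit joining two nonresonant nodes, either $\Reach$ is a finite-dimensional Lie group or all the above conclusions hold. This is a metric analogue of Omori's theorem \cite{O}, according to which a Banach Lie group acting smoothly, effectively and transitively on a compact manifold has finite dimension.

\medskip

Here is the plan of the paper. Section \ref{sec_metric} relates separability to the jumps of the left translations. Section \ref{sec_main} contains the three main theorems. Section \ref{sec_ex} treats the usual kernels, the circle and generic pairs of vector fields, and shows by a direct computation that one-particle Gaussian geodesics already produce an uncountable discrete set. The analyticity theorem is proved in Appendix \ref{app}.

\section{The reachable group as a metric space}\label{sec_metric}
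Let $M$ be a connected oriented Riemannian manifold with bounded geometry, of dimension $d\geq1$, with distance $d_M$. Let $s>d/2+1$ be an integer, and let $(\He,\Vert\cdot\Vert)$ be a Hilbert space continuously included in the space $\Gamma^s(TM)$ of $H^s$ vector fields. We write compositions as products, $e$ for the identity of $M$, and $e^{tX}$ for the flow of $X$.

\subsection{Sub-Riemannian balls}
A horizontal curve is a solution of $\dot\varphi(t)=X(t)\circ\varphi(t)$ with $X(\cdot)\in L^2(0,1;\He)$. Its length is $\int_0^1\Vert X(t)\Vert\,\d t$, and $d_{SR}$ is the associated distance. We set
$$
B_r=\{\varphi\in\mathcal{D}^s(M)\mid d_{SR}(e,\varphi)\leq r\},\qquad \Reach=\bigcup_{r>0}B_r .
$$
All our balls are closed. We denote by $\tau_0$ the topology of locally uniform convergence on $\Reach$.

We use the following results of \cite[Theorem 1 and Lemma 2]{AT}. The set $\Reach$ is a group, $d_{SR}$ is a complete right-invariant distance on it, and any two points of $\Reach$ are joined by a minimizing curve. Every bounded sequence of $L^2(0,1;\He)$ has a weakly convergent subsequence whose flows converge for $\tau_0$ to the flow of the limit. It follows that the ball of center $\psi$ and radius $r$ is $B_r\psi$, that
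\begin{equation}\label{balls}
B_r^{-1}=B_r,\qquad B_{r+r'}=B_rB_{r'},
\end{equation}
and that $B_r$ is $\tau_0$-compact. Since composition is $\tau_0$-continuous, the relation $d_{SR}(\varphi,\psi)\leq r$ is $\tau_0$-closed. By the Sobolev embedding, the elements of $B_r$ move points by at most a constant times $r$, so the topology of $d_{SR}$ is finer than $\tau_0$.

\subsection{Jumps of the left translations}
\begin{definition}
The \emph{jump} of $g\in\Reach$ is
$$
J(g)=\lim_{\delta\to0}\ \sup_{\psi\in B_\delta}d_{SR}(g\psi,g).
$$
We say that the structure has \emph{bounded jumps} if $\sup_{g\in\Reach}J(g)<+\infty$, and \emph{unbounded jumps} otherwise.
\end{definition}

If $J(g)>0$, then the left translation by $g$ is nowhere continuous. Since $d_{SR}(g\psi,g)=d_{SR}(g\psi g^{-1},e)$, the jumps are bounded if and only if there is $R>0$ such that
\begin{equation}\label{bj}
\forall g\in\Reach\quad\exists\delta>0\qquad gB_\delta g^{-1}\subset B_R .
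\end{equation}

\begin{proposition}\label{prop_jumps}
We assume that the jumps are unbounded. Let $0<r'<r$.
\begin{enumerate}
\item No ball of radius $r$ is covered by countably many balls of radius $r'$.
\item Every ball of radius $r$ contains $2^{\aleph_0}$ points at mutual distances greater than $r'$.
\item There is no separable Baire topology on $\Reach$ that is finer than $\tau_0$ and invariant under right translations.
\item There is no Baire group topology on $\Reach$ that is finer than $\tau_0$ and coarser than the topology of $d_{SR}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Assume that one ball of radius $r$, and hence every such ball, has such a covering. If $B_\ell\subset\bigcup_nB_{r'}h_n$, then $B_{\ell+r-r'}\subset\bigcup_nB_rh_n$ by \eqref{balls}. By induction, $\Reach=\bigcup_nB_{r'}h_n$ for some sequence $(h_n)$. Let $g\in\Reach$. The sets $g^{-1}B_{r'}h_n$ cover $\Reach$. They are $\tau_0$-compact, hence closed for $d_{SR}$. By Baire's theorem one of them, say $S$, contains a ball $B_\delta h$. Then $B_\delta\subset SS^{-1}=g^{-1}B_{2r'}g$. Thus $J(g)\leq2r'$ for every $g$, a contradiction.

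2. We follow the usual proof of the open graph dichotomy (see \cite{F}). Call a set small if it is covered by countably many balls of radius $r'$. Remove from the compact metrizable space $(B_r,\tau_0)$ all the small members of a countable basis. By the first point, the remaining compact set $P$ is nonempty, and no nonempty open subset $U$ of $P$ is small. Hence $U$ contains two points at distance greater than $r'$. This condition is $\tau_0$-open, so $U$ contains the closures of two nonempty open sets $U_0,U_1$ such that $d_{SR}>r'$ on $\overline{U_0}\times\overline{U_1}$. We iterate this construction and choose a point in the intersection along each branch of the resulting binary tree.

3. For such a topology, the closed sets $B_n$ cover $\Reach$, so some $B_n$ has nonempty interior. By the second point, $B_n$ has uncountably many disjoint right translates. This excludes separability.

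4. Again some $B_n$ has nonempty interior. Then $B_{2n}$ and all the sets $g^{-1}B_{2n}g$ are neighborhoods of $e$. They are also neighborhoods of $e$ for $d_{SR}$, which gives \eqref{bj}.
\end{proof}

\begin{remark}
The first point says that $\sup_{\varphi\in B_r}d_{SR}(\varphi,D)\geq r$ for every countable set $D\subset\Reach$. In the worst case, a countable dictionary of deformations approximates the elements of $B_r$ no better than the identity alone.
\end{remark}

\section{Structures generated by smooth vector fields}\label{sec_main}

\subsection{Nonseparability}
\begin{definition}
We say that $\He$ is:
\begin{itemize}
\item \emph{smooth} if its elements are of class $\mathcal{C}^\infty$;
\item \emph{transitive} if $\Reach$ acts transitively on $M$;
\item \emph{localizable} if, for all $X\in\He$ and $u\in\mathcal{C}^\infty_c(M)$, the field $uX$ is a limit of elements of $\He$ for the $\mathcal{C}^1$ convergence on compact sets.
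\end{itemize}
\end{definition}

\begin{theorem}\label{thm_main}
We assume that $\He$ is smooth, transitive and localizable. Then the jumps are unbounded, and the four conclusions of Proposition \ref{prop_jumps} hold.

In particular, $(\Reach,d_{SR})$ is neither separable nor a topological group, and $\Reach$ has no structure of separable Fr\'echet manifold for which the right translations and the inclusion in $\mathcal{D}^s(M)$ are continuous.
\end{theorem}

\begin{remark}
Smoothness cannot be replaced with any finite regularity. Indeed, on a compact manifold, $\He=\Gamma^{s+k}(TM)$ is transitive and localizable, and $(\Reach,d_{SR})$ is the separable topological group $\mathcal{D}^{s+k}(M)$ (see \cite{AT,BV}). Note also that the theorem does not exclude manifold structures modeled on inductive limits, which need not be Baire spaces.
\end{remark}

\begin{remark}\label{rem_shear}
It is not enough for $\He$ to be smooth, transitive and infinite-dimensional. On the two-torus, let $\He$ consist of the fields $c\,\partial_x+f(x)\partial_y$, with squared norm $c^2+\Vert f\Vert^2$, where $\Vert f\Vert^2=\sum_ne^{n^2}\vert\hat f(n)\vert^2$. Then $\Reach$ consists of the maps $\varphi_{c,f}(x,y)=(x+c,y+f(x))$ with $\Vert f\Vert<+\infty$. It is separable, because $d_{SR}(\varphi_{c,f},\varphi_{\tilde c,\tilde f})\leq\vert c-\tilde c\vert+\Vert f-\tilde f\Vert$.
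\end{remark}

\subsection{Automatic analyticity}
Let $\He$ be smooth. By the closed graph theorem, its inclusion in the Fr\'echet space of smooth vector fields is continuous. Gronwall's lemma, applied to the variational equations, shows that the elements of $B_r$ are smooth and that their derivatives of any given order are uniformly bounded on compact sets. We set
$$
\mathfrak g=\mathrm{Span}\{h_*X\mid h\in\Reach,\ X\in\He\}.
$$
This space of smooth vector fields contains $\He$ and is invariant under $\Reach$.

A fixed point of a diffeomorphism $g$ is a \emph{linearizable sink} if the germ of $g$ at that point is smoothly conjugate to a linear map whose eigenvalues have modulus less than $1$. By Sternberg's theorem \cite{St}, this holds as soon as the eigenvalues $\lambda_i$ of the differential have modulus less than $1$ and satisfy no relation $\lambda_i=\prod_j\lambda_j^{n_j}$ with $n_j\in\N$ and $\sum_jn_j\geq2$.

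\begin{theorem}\label{thm_entire}
We assume that $\He$ is smooth and transitive, that some element of $\Reach$ has a linearizable sink, and that the jumps are bounded. Then there is a smooth open embedding $\theta:\R^d\to M$ such that, for every $Y\in\mathfrak g$, the field $\theta^*Y$ extends to an entire map from $\C^d$ to $\C^d$.
\end{theorem}

The proof occupies Appendix \ref{app}. The embeddings $\theta_h=h\circ\theta$, with $h\in\Reach$, have the same property, and we call them \emph{entire charts}. By transitivity, every point of $M$ is the center $\theta_h(0)$ of an entire chart.

\subsection{A finite-dimensional alternative}
A zero $q$ of a smooth vector field $X$ is a \emph{nonresonant node} if the eigenvalues $\mu_i$ of $DX(q)$ are real, simple, nonzero, of the same sign, and satisfy no relation $\mu_i=\sum_jn_j\mu_j$ with $n_j\in\N$ and $\sum_jn_j\geq2$.

\begin{theorem}\label{thm_alt}
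We assume that $\He$ is smooth and transitive, and that some $X\in\He$ has an orbit going from a repelling nonresonant node to an attracting one.
\begin{itemize}
\item If the Lie algebra generated by $\He$ has finite dimension, then $\Reach$ is a finite-dimensional Lie group, whose topology is induced by $d_{SR}$.
\item Otherwise, the jumps are unbounded.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorems \ref{thm_main} and \ref{thm_alt}}
We first check that Theorem \ref{thm_entire} can be used in the localizable case.

\begin{lemma}\label{lem_span}
If $\He$ is smooth and transitive, then $\{Y(x)\mid Y\in\mathfrak g\}=T_xM$ for every $x\in M$.
\end{lemma}

\begin{proof}
These subspaces form an $\Reach$-invariant distribution, which has constant rank by transitivity. It is involutive, because the flows $he^{tX}h^{-1}$ of its generators belong to $\Reach$. Along a horizontal curve, each particle remains in a leaf of the resulting foliation. Hence $M$ is a single leaf.
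\end{proof}

\begin{lemma}\label{lem_sink}
If $\He$ is smooth, transitive and localizable, then some element of $\Reach$ has a linearizable sink.
\end{lemma}

\begin{proof}
Fix $x\in M$ and fields $Y_i=(h_i)_*X_i$, $1\leq i\leq d$, that form a basis at $x$. Choose $u_i\in\mathcal{C}^\infty_c(M)$ with $u_i(x)=0$ and $\d u_i(Y_j)(x)=-\delta_{ij}\ln2$. The map $e^{u_1Y_1}\cdots e^{u_dY_d}$ fixes $x$, with differential $\frac12\mathrm{Id}$. Each factor equals $h_ie^{(u_i\circ h_i)X_i}h_i^{-1}$, and is thus a $\mathcal{C}^1_{\mathrm{loc}}$ limit of elements of $\Reach$. Hyperbolic fixed points persist under $\mathcal{C}^1$ perturbations, so some $g\in\Reach$ has a fixed point whose eigenvalues have moduli in $(2/5,3/5)$. Since $(3/5)^2<2/5$, Sternberg's theorem applies.
\end{proof}

We now describe the orbits along which we will use complex time.

\begin{definition}\label{def_conn}
Let $\gamma$ be an orbit of a smooth vector field $X$ that converges to a zero $q$ as $t\to+\infty$. We say that $\gamma$ has a \emph{real end} at $q$ if one of the following conditions holds:
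\begin{enumerate}
\item[(a)] $q$ is an attracting nonresonant node;
\item[(b)] $DX(q)$ is diagonalizable with spectrum in $(-2,0]$, and $d_M(\gamma(t),q)=O(e^{-t})$.
\end{enumerate}
If in addition the orbit $t\mapsto\gamma(-t)$ of $-X$ has a real end at $p$, we call $\gamma$ a \emph{real connection} from $p$ to $q$.
\end{definition}

Condition (b) is needed because a section of a proper subbundle of $TM$ has no nondegenerate zero.

\begin{lemma}\label{lem_conn}
If $\He\neq\{0\}$ is smooth and localizable, then some $X\in\He$ has a nonconstant real connection.
\end{lemma}

\begin{proof}
Let $m\geq1$ be the largest dimension of the spaces $\Delta_x=\{X(x)\mid X\in\He\}$. Near a point where it is attained, $\Delta$ is a subbundle with a frame in $\He$. Choose coordinates $(w,y)\in\R^m\times\R^{d-m}$, centered at that point, in which the sections of $\Delta$ are the fields $(u,\Gamma u)$, with $\Gamma$ a fixed smooth matrix-valued function. Along the orbits of such a field we have
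\begin{equation}\label{udot}
\frac{\d}{\d t}u=Eu,\qquad\text{where }E=\partial_wu+(\partial_yu)\,\Gamma .
\end{equation}
Fix $1<\mu_1<\dots<\mu_m<2$. Let $X^0=(u^0,\Gamma u^0)$ be compactly supported in the chart and given, on a fixed neighborhood of the origin, by
$$
u^0_1=\frac{\mu_1}{2\varepsilon}(\varepsilon^2-w_1^2),\qquad u^0_j=-\frac{\mu_j}{\varepsilon}w_1w_j\quad(2\leq j\leq m).
$$
For $\varepsilon$ small, its orbit $\gamma^0$ through the origin is the horizontal lift of the segment $(-\varepsilon,\varepsilon)$ of the first axis. It joins two points $p_0$ and $q_0$ of that neighborhood, at which the matrix $E^0$ equals $\mathrm{diag}(\mu_j)$ and $-\mathrm{diag}(\mu_j)$ respectively.

Let $\mathcal O$ be the open set of matrices $E$ that have $m$ distinct eigenvalues in $(-2,-1)$ and satisfy $Ev\cdot v<-\vert v\vert^2$ for $v\neq0$. Choose a closed ball $V$ of center $q_0$ and radius $\varrho$, and then a time $T$, such that
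$$
E^0(V)\subset\mathcal O,\qquad\vert\gamma^0(T)-q_0\vert<\varrho/2,\qquad(1+\max_V\vert\Gamma\vert)\,\vert u^0(\gamma^0(T))\vert<\varrho/2 .
$$
By localizability there are fields $X\in\He$ arbitrarily $\mathcal{C}^1_{\mathrm{loc}}$-close to $X^0$. They have the form $(u,\Gamma u)$ in the chart, and the three conditions persist for $X$ and its orbit $\gamma$ through the origin. By \eqref{udot}, $\vert u(\gamma(t))\vert\leq e^{T-t}\vert u(\gamma(T))\vert$ for $t\geq T$, as long as $\gamma$ stays in $V$. The length traveled meanwhile is less than $\varrho/2$. Hence $\gamma$ never leaves $V$, and it converges at the rate $e^{-t}$ to a zero $q$ of $X$.

The map $DX(q)=(Du(q),\Gamma(q)Du(q))$ takes its values in $\Delta_q$, and its restriction to $\Delta_q$ is conjugate to $E(q)\in\mathcal O$. Thus $T_qM=\Delta_q\oplus\ker DX(q)$, and (b) holds. The same argument applies to $-X$ near $p_0$. Finally, $X$ does not vanish at the origin if it is close enough to $X^0$.
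\end{proof}

\begin{proposition}\label{prop_pw}
Under the assumptions of Theorem \ref{thm_entire}, let $p$ and $q$ be zeros of some $X\in\He$. There exists $N\in\N$ such that every $Y\in\mathfrak g$ whose $N$-jet at $q$ is zero vanishes along all real connections of $X$ from $p$ to $q$.
\end{proposition}

\begin{proof}
Fix entire charts centered at $p$ and at $q$, and let $c$ be an upper bound for the norm of $DX$ on the unit ball of $\C^d$ in both charts. Let $\gamma$ be a real connection. For $t$ large, let $z(t)$ be its expression in the chart at $q$, in which we write $X(z)=\Lambda z+Q(z)$ with $Q(z)=O(\vert z\vert^2)$.

We claim that $z(\cdot)$ extends holomorphically to a half-plane $\Re t>T$, with values in the unit ball. In case (a), Poincar\'e's theorem (see \cite[Chapter 5]{Arn}) states that $X$ is holomorphically conjugate to $\Lambda$ near $0$. Thus $z(t)=\Psi(e^{t\Lambda}\xi)$ with $\Psi$ holomorphic and $\Psi(0)=0$. The claim follows because the spectrum of $\Lambda$ is real and negative.

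In case (b), we have $\vert e^{-t\Lambda}\vert\leq Ce^{\beta t}$ for $t\geq0$, with $\beta<2$. Hence the derivative of $e^{-t\Lambda}z(t)$ is integrable, and for some $\xi$,
\begin{equation}\label{LP}
z(t)=e^{t\Lambda}\xi-\int_0^{+\infty}e^{-\sigma\Lambda}Q(z(t+\sigma))\,\d\sigma .
\end{equation}
The integral is $O(e^{-2t})$, so $e^{t\Lambda}\xi=O(e^{-t})$. As $\Lambda$ is diagonalizable over $\R$, there is $C_1$ such that $\vert e^{t\Lambda}\xi\vert\leq C_1e^{-\Re t}$ for $\Re t\geq0$, and $\vert z(t)\vert\leq C_1e^{-t}$ for large real $t$. For $T$ large, the right-hand side of \eqref{LP} defines a contraction of the ball of radius $2C_1$ for the norm $\sup e^{\Re t}\vert z(t)\vert$. This is true both for continuous maps on $(T,+\infty)$ and for holomorphic maps on $\{\Re t>T\}$. By uniqueness, the holomorphic fixed point extends $z(\cdot)$, and the claim is proved.

For $Y\in\mathfrak g$ and $t\in\R$, set
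$$
v_Y(t)=\big((e^{tX})^*Y\big)(\gamma(0))\in T_{\gamma(0)}M .
$$
For $t>T$ we have $v_Y(t)=W(t)Y(z(t))$, where the matrix $W$ solves $\dot W=-W\,DX(z(t))$. This linear equation has holomorphic coefficients, bounded by $c$, on the half-plane. Therefore $v_Y$ extends holomorphically to $\{\Re t>T\}$, and is $O(e^{c\vert t\vert})$ there.

Now $v_Y(t)=v_{Y'}(t+\sigma)$, with $Y'=(e^{-\sigma X})^*Y\in\mathfrak g$, for every real $\sigma$. Hence the same conclusion holds on \emph{every} right half-plane. Using the chart at $p$, it also holds on a left half-plane. These extensions agree on the real axis, so $v_Y$ is entire and
$$
\vert v_Y(t)\vert\leq C_Ye^{c\vert t\vert},\qquad t\in\C .
$$

There is $\alpha>0$, depending only on $DX(q)$, such that $z(t)=O(e^{-\alpha t})$. Choose $N$ with $N\alpha\geq2c+2$. If the $N$-jet of $Y$ at $q$ is zero, then $v_Y(t)=O(e^{-(c+2)t})$ as $t\to+\infty$. The function $e^{(c+1)t}v_Y(t)$ is then entire of exponential type and $O(e^{-\vert t\vert})$ on $\R$. Its Fourier transform is compactly supported by the Paley--Wiener theorem, and is analytic because of the exponential decay. Hence $v_Y=0$, which means that $Y$ vanishes along $\gamma$.
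\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Assume that the jumps are bounded. By Lemma \ref{lem_sink}, the assumptions of Theorem \ref{thm_entire} are satisfied. Let $X$ and $\gamma$ be given by Lemma \ref{lem_conn}. By Proposition \ref{prop_pw}, the restriction to $\gamma$ of an element of $\He$ is determined by its $N$-jet at $q$. These restrictions therefore form a finite-dimensional space.

On the other hand, let $x_1,\dots,x_n$ be distinct points of $\gamma$. The image of the evaluation map $\He\to\prod_iT_{x_i}M$ is closed. By localizability it contains $(u(x_i)X(x_i))_i$ for every $u\in\mathcal{C}_c^\infty(M)$, so its dimension is at least $n$. Since $n$ is arbitrary, this is a contradiction. The last statement follows from Proposition \ref{prop_jumps}, since a Fr\'echet manifold is a Baire space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_alt}]
By a theorem of Palais \cite{P}, a finite-dimensional Lie algebra generated by complete vector fields comes from an effective action of a connected Lie group $G$. In the first case, $\He$ thus defines a bracket-generating right-invariant distribution on $G$. The Chow--Rashevski theorem (see \cite{Mo}) shows that $\Reach=G$ and that $d_{SR}$ induces its topology.

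Assume now that the jumps are bounded, and let $p$ and $q$ be the repelling and the attracting node. The point $q$ is a linearizable sink of $e^X$, so Proposition \ref{prop_pw} applies. The orbits from $p$ to $q$ fill a nonempty open set. If $Y\in\mathfrak g$ has zero $N$-jet at $q$, then $Y$ vanishes on that set. The set of points at which $Y$ vanishes to infinite order is closed, and it is open because $Y$ is analytic in the entire charts. Hence $Y=0$, and $\mathfrak g$ has finite dimension. Being invariant under the flows of its generators, $\mathfrak g$ is a Lie algebra. It contains $\He$, so we are in the first case.
\end{proof}

\section{Examples}\label{sec_ex}

\subsection{Smooth reproducing kernels}
A smooth space $\He$ that is dense in $\Gamma^s(TM)$ is transitive and localizable, so Theorem \ref{thm_main} applies to it.

For horizontal examples, let $X_1,\dots,X_m$ be bracket-generating smooth vector fields with bounded derivatives of all orders $j\geq0$. Let $H$ be a Hilbert space of smooth functions, with a continuous and dense inclusion in $H^s(M)$, and with kernel $k$. The space
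$$
\He=\{u_1X_1+\dots+u_mX_m\mid u_1,\dots,u_m\in H\},
$$
with the quotient norm, has kernel $k(x,y)\sum_jX_j(x)\otimes X_j(y)$. It is smooth and localizable. For each $x\in M$ there is $u\in H$ with $u(x)\neq0$, and the fields $uX_j$ are then bracket-generating at $x$. Hence $\He$ is transitive, and Theorem \ref{thm_main} applies again.

On $\R^d$, one can take $k(x,y)=k_0(x-y)$, where the Fourier transform of $k_0$ is even, continuous, positive and rapidly decreasing. This includes the Gaussian structures of \cite[Section 4.1]{AT} whenever the underlying distribution is bracket-generating. On a compact manifold, one can take for $k$ the heat kernel of the Laplacian, or that of a selfadjoint sub-Laplacian satisfying H\"ormander's condition.

\subsection{One-particle geodesics for the Gaussian kernel}
Let $M=\R^d$, with first basis vector $e_1$, and let $\He$ have kernel $e^{-\vert x-y\vert^2/2}\,\mathrm{Id}$. Fix $a>0$. For $b\in\R$, let $\varphi_b$ be the flow at time $1$ of
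$$
X_b(t,x)=a\,e^{-\vert x-(b+ta)e_1\vert^2/2}\,e_1 .
$$
This is the end-point of the normal geodesic with initial momentum $a\,\d x^1\otimes\delta_{be_1}$ (see \cite[Section 4.1.1]{AT}), whose length is $a$. The curve $b\mapsto\varphi_b$ is continuous in every $\mathcal{D}^s(\R^d)$. The next result is independent of Section \ref{sec_main}.

\begin{proposition}
For all $b\neq b'$, we have $d_{SR}(\varphi_b,\varphi_{b'})\geq e^{-(4+2/a)^2}$.
\end{proposition}

\begin{proof}
Set $y_0=2+2/a$ and $\psi=\varphi_{b'}\varphi_b^{-1}$, and assume that $d_{SR}(e,\psi)<e^{-(y_0+2)^2}$. By Fourier inversion and the Cauchy--Schwarz inequality, every $X\in\He$ is entire, with $\vert X(z)\vert\leq e^{\vert\Im z\vert^2}\Vert X\Vert$. Along a minimizing curve from $e$ to $\psi$, a complex trajectory starting in $\{\vert\Im z\vert<y_0+1\}$ therefore moves by less than $1$. Thus $\psi$ extends holomorphically to this domain.

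The first axis is invariant, and $\varphi_b$ acts on it by $x\mapsto b+a+\phi(x-b)$, where $\phi$ is the flow at time $1$ of $V(w)=a(e^{-w^2/2}-1)$. Setting $\eta=b-b'$, we obtain from $\psi$ a holomorphic function $f$ on the strip $\{\vert\Im z\vert<y_0+1\}\subset\C$ such that $f(\phi(w))=\phi(w+\eta)$ for real $w$. We differentiate this relation and use $\phi'V=V\circ\phi$. The function $F=f'V/(V\circ f)$ is meromorphic on the strip, and we get
\begin{equation}\label{merom}
F(\phi(w))=\frac{V(w)}{V(w+\eta)} .
\end{equation}

We continue $\phi$ along the imaginary axis. With $w=x+iy$ and $E=e^{(y^2-x^2)/2}$, the equation $\dot w=V(w)$ reads
$$
\dot x=a(E\cos xy-1),\qquad\dot y=-aE\sin xy .
$$
Consider the solution starting at $i\sigma$, with $\sigma>0$. It remains in the region $\{x\geq0,\ y>0,\ xy\leq\pi/2\}$, because the real axis is invariant and $V$ points inward on the rest of the boundary. In this region $\dot y\leq0$, and $\dot x\leq0$ whenever $x\geq y$. Hence $x\leq\sqrt{\pi/2}$, and the solution exists for all positive times. Moreover, $\ell=y-x$ satisfies $\dot\ell\leq-a(E-1)\leq-a\ell^2/2$ whenever $\ell\geq0$, so $\ell(1)\leq2/a$.

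Therefore $\phi$ is holomorphic near $\R\cup i\R_+$, and $\zeta(\sigma)=\phi(i\sigma)$ stays in the rectangle $[0,2]+i[0,y_0]$. By analytic continuation, \eqref{merom} holds at $w=i\sigma$. The derivative $\zeta'(\sigma)=iV(\zeta(\sigma))/V(i\sigma)$ is integrable at infinity, so $\zeta(\sigma)$ converges to a point of the strip. Hence $F(\zeta(\sigma))$ has a limit in $\C\cup\{\infty\}$. But
$$
\frac{V(i\sigma)}{V(i\sigma+\eta)}=e^{\eta^2/2+i\sigma\eta}(1+o(1))
$$
has no limit, since $\eta\neq0$. This is a contradiction.
\end{proof}

\subsection{The circle, and pairs of vector fields}
The two results of this section do not require localizability.

\begin{corollary}
We assume that $M$ is the circle and that $\He$ is smooth and transitive. Then $(\Reach,d_{SR})$ is separable if and only if $\He$ generates a finite-dimensional Lie algebra. Otherwise, the jumps are unbounded.
\end{corollary}

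\begin{proof}
The case $\dim\He=1$ is clear. Otherwise, choose a subspace $V\subset\He$ of finite dimension at least $2$, whose elements have no common zero. The evaluations at the points of the circle define a nonconstant curve in the projective space of $V^*$. At a point where the derivative of this curve is nonzero, some element of $V$ has a simple zero. Having a simple zero is an open condition, and by Sard's theorem almost every element of $V$ has only simple zeros. Hence some $X\in V$ has zeros, all of them simple. Two consecutive zeros are a repelling and an attracting node, joined by an orbit, and Theorem \ref{thm_alt} applies.
\end{proof}

\begin{corollary}
We assume that $M$ is compact. For a residual set of pairs $(X_1,X_2)$ of smooth vector fields, in the $\mathcal{C}^\infty$ topology, the structure induced by $\He=\mathrm{Span}(X_1,X_2)$ has unbounded jumps.
\end{corollary}

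\begin{proof}
A generic pair is transitive, by a theorem of Lobry \cite{L}. Fix $x\in M$, and consider the condition that the $1$-jets at $x$ of the fields $\mathrm{ad}_{X_1}^{2i}X_2$, for $0\leq i<d+d^2$, form a basis of the space of $1$-jets. It expresses the nonvanishing of a polynomial in a finite jet of $(X_1,X_2)$. This polynomial is not zero, because for $X_1=\partial_1$ these $1$-jets consist of pairwise distinct Taylor coefficients of $X_2$. The condition is therefore open and dense.

When it holds, the lifts of $X_1$ and $X_2$ to the frame bundle are bracket-generating above $x$. By the Chow--Rashevski theorem, some $g\in\Reach$ fixes $x$ with differential $\lambda\,\mathrm{Id}$, where $0<\lambda<1$. This is a linearizable sink.

If the jumps are bounded, Theorem \ref{thm_entire} then shows that $t\mapsto((e^{tX_1})^*X_2)(x)$ is analytic at $0$. Hence there is an integer $C$ such that
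$$
\vert(\mathrm{ad}^k_{X_1}X_2)(x)\vert\leq C^{k+1}k!\qquad\text{for all }k\in\N .
$$
For each $C$, this defines a closed set of pairs. Its interior is empty: after a perturbation we have $X_1=\partial_1$ in some chart at $x$, and a given $\mathcal{C}^\infty$ neighborhood of $X_2$ imposes no bound on $\partial_1^kX_2(x)$ when $k$ is large. The union of these sets is therefore meager.
\end{proof}

\section{Conclusion}
Sobolev kernels and smooth kernels lead to the same geodesic equations and to the same completeness theorem, but to very different metric spaces. The full Sobolev spaces give Hilbert manifolds and topological groups. For smooth, transitive and localizable structures, the reachable group is nonseparable at every scale.

Two questions remain open. First, we do not know whether the connecting orbit in Theorem \ref{thm_alt} can be replaced with the sole existence of a linearizable sink in $\Reach$. By Theorem \ref{thm_entire}, a counterexample would consist of entire vector fields. Second, our method requires a contraction, and thus says nothing about divergence-free kernels. Remark \ref{rem_shear} shows that some infinite-dimensional transitive volume-preserving structures are separable. We expect that this never happens when a smooth space $\He$ is dense among the divergence-free fields and $d\geq2$.

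\appendix
\section{Proof of Theorem \ref{thm_entire}}\label{app}
The idea is to compare two effects on the derivatives of order $k$. Conjugation by a contraction gains a factor $\varepsilon^k$, with $\varepsilon$ as small as we wish. Composing many small diffeomorphisms of total length $R$ loses only a factor $L^k$, with $L$ independent of their number, unless the maps are analytic. Renormalization by a contraction is a classical tool for groups of germs (see, e.g., \cite{Na}), and the averaging identity of Step 3 goes back to Bochner and Montgomery \cite{BM}. We divide the argument into six steps.

For a smooth map $f$ between open subsets of finite-dimensional normed spaces, we set
$$
\vert f\vert_{j,x}=\frac1{j!}\Vert D^jf(x)\Vert,\qquad\vert f\vert_{j,K}=\sup_{x\in K}\vert f\vert_{j,x},\qquad S_k(f,x;t)=\sum_{j=1}^k\vert f\vert_{j,x}\,t^j,
$$
where linear and multilinear maps carry the operator norm and $t\geq0$. We have $\vert Df\vert_{j,x}=(j+1)\vert f\vert_{j+1,x}$. The formulas of Leibniz and Fa\`a di Bruno give, for pointwise matrix products and for compositions,
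\begin{align}
\vert f\cdot\tilde f\vert_{j,x}&\leq\sum_{i=0}^j\vert f\vert_{i,x}\vert\tilde f\vert_{j-i,x},\label{leib}\\
S_k(f\circ\tilde f,x;t)&\leq S_k\big(f,\tilde f(x);S_k(\tilde f,x;t)\big).\label{faa}
\end{align}
For a family $\mathcal G$ of germs $(f,x)$, we set $\vert\mathcal G\vert_j=\sup\vert f\vert_{j,x}$ and $S_k(\mathcal G;t)=\sum_{j=1}^k\vert\mathcal G\vert_jt^j$. The family is \emph{bounded} if $\vert\mathcal G\vert_j<+\infty$ for every $j\geq1$. We denote by $\B$ the closed unit ball of $\R^d$, and we fix $R$ as in \eqref{bj}.

\paragraph{Step 1: The charts and the weight sequence.}
Let $g\in\Reach$ have a linearizable sink. There are a germ of diffeomorphism $\theta_0$ at $0\in\R^d$ and an invertible matrix $A$ such that $g\theta_0=\theta_0A$ and $A^n\to0$. The formula $\theta(x)=g^{-n}\theta_0(A^nx)$, for $n$ large, defines a smooth open embedding $\theta:\R^d\to M$ with $g\theta=\theta A$. We set $\theta_h=h\theta$ for $h\in\Reach$.

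Let $\mathcal F$ be the family of germs $(\theta^{-1}\varphi\theta,x)$ with $\varphi\in B_R$, $x\in\B$ and $\varphi(\theta(x))\in\theta(\B)$. This family is bounded. We define a nondecreasing sequence by
$$
a_1=1,\qquad a_k=\max\big(a_{k-1},\vert\mathcal F\vert_k^{1/(k-1)}\big)\quad(k\geq2).
$$

\paragraph{Step 2: Rescaling of small diffeomorphisms.}
\begin{lemma}\label{lem_resc}
Let $h\in\Reach$, let $K\subset\R^d$ be compact and let $\varepsilon>0$. There exist $C,\delta>0$ such that, for every $\psi\in B_\delta$, the map $\theta_h^{-1}\psi\theta_h$ is defined near $K$ and
$$
\vert\theta_h^{-1}\psi\theta_h\vert_{k,K}\leq C(\varepsilon a_k)^{k-1}\qquad\text{for all }k\geq1 .
$$
\end{lemma}

\begin{proof}
Choose $n$ such that $\Vert A^n\Vert\leq\varepsilon$ and $A^nK\subset\frac12\B$. For $\delta$ small, the elements $\psi$ of $B_\delta$ are uniformly close to the identity, so $\theta_h^{-1}\psi\theta_h$ maps $K$ into $A^{-n}\B$. By \eqref{bj}, we may also assume that $\chi=(g^nh^{-1})\psi(g^nh^{-1})^{-1}$ belongs to $B_R$. Near $K$ we have
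$$
\theta_h^{-1}\psi\theta_h=A^{-n}\circ(\theta^{-1}\chi\theta)\circ A^n,
$$
and the germs of $\theta^{-1}\chi\theta$ at the points of $A^nK$ belong to $\mathcal F$. Hence $\vert\theta_h^{-1}\psi\theta_h\vert_{k,K}\leq\Vert A^{-n}\Vert\,\varepsilon^k\,\vert\mathcal F\vert_k$.
\end{proof}

\paragraph{Step 3: From flows to vector fields.}
For $\lambda>0$, set
$$
\Vert f\Vert_{\lambda,K}=\sum_{j\geq0}\vert f\vert_{j,K}\Big(\frac{\lambda}{a_{j+1}}\Big)^j .
$$
Since $(a_k)$ is nondecreasing, \eqref{leib} shows that this sum and each of its partial sums are submultiplicative.

\begin{lemma}\label{lem_fields}
We have $\Vert\theta_h^*Y\Vert_{\lambda,K}<+\infty$ for all $Y\in\mathfrak g$, $h\in\Reach$, $\lambda>0$ and every compact set $K\subset\R^d$.
\end{lemma}

\begin{proof}
By linearity, and after changing $h$, we may assume that $Y\in\He$. Set $Z=\theta_h^*Y$ and $\phi_t=\theta_h^{-1}e^{tY}\theta_h$. Lemma \ref{lem_resc}, with $\varepsilon=1/(2\lambda)$, shows that for $t$ small we have $\Vert\phi_t\Vert_{\lambda,K}<+\infty$ and
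$$
\vert D\phi_t\vert_{j,K}\Big(\frac\lambda{a_{j+1}}\Big)^j\leq C(j+1)2^{-j}\qquad\text{for all }j\geq0 .
$$
As $t\to0$, $\phi_t$ converges to the identity with all its derivatives. By dominated convergence, $\Vert D\phi_t-I\Vert_{\lambda,K}\to0$. Hence there is $\tau>0$ such that $P=\frac1\tau\int_0^\tau D\phi_t\,\d t$ satisfies $\Vert I-P\Vert_{\lambda,K}\leq1/2$. Integrating the identity $\partial_t\phi_t=D\phi_t\cdot Z$, we get
$$
Z=\frac1\tau(\phi_\tau-\mathrm{id})+(I-P)\cdot Z .
$$
Every partial sum of $\Vert Z\Vert_{\lambda,K}$ is therefore at most $\frac2\tau\Vert\phi_\tau-\mathrm{id}\Vert_{\lambda,K}$.
\end{proof}

If $(a_k)$ is bounded, this lemma gives $\vert\theta^*Y\vert_{j,K}^{1/j}\to0$ for every compact set $K$. The Taylor series of $\theta^*Y$ at $0$ then converges on $\C^d$, and its sum equals $\theta^*Y$ on $\R^d$ by Taylor's formula. The theorem is proved in that case.

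\emph{From now on we assume that $a_k\to+\infty$, and we look for a contradiction.}

\paragraph{Step 4: The type of a composition.}
We define the \emph{type} of a bounded family $\mathcal G$ by
$$
\rho(\mathcal G)=\limsup_{k\to+\infty}\frac{\vert\mathcal G\vert_k^{1/(k-1)}}{a_k}.
$$
The type of a finite union is the largest of the types. Since $a_k>a_{k-1}$ for infinitely many $k$, we have
\begin{equation}\label{typeone}
\rho(\mathcal F)=1 .
\end{equation}
We denote by $\mathcal G\circ\mathcal G'$ the family of all well-defined compositions of a germ of $\mathcal G$ with a germ of $\mathcal G'$. It is bounded if $\mathcal G$ and $\mathcal G'$ are.

\begin{lemma}\label{lem_type}
If $\mathcal G$ and $\mathcal G'$ are bounded and $L>0$ satisfies $\vert\mathcal G'\vert_1\leq L$, then
$$
\rho(\mathcal G\circ\mathcal G')\leq\max\big(L\rho(\mathcal G),\rho(\mathcal G')\big).
$$
\end{lemma}

\begin{proof}
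We first note that, if $\rho(\mathcal G)<\beta$ and $t_k=1/(\beta a_k)$, then
\begin{equation}\label{lin}
S_k(\mathcal G;t_k)=t_k\big(\vert\mathcal G\vert_1+o(1)\big).
\end{equation}
Indeed, there are $C$ and $\beta'<\beta$ such that $\vert\mathcal G\vert_j\leq C(\beta'a_j)^{j-1}$ for all $j$. For $2\leq j\leq k$, we get $\vert\mathcal G\vert_jt_k^{j-1}\leq C(\beta'/\beta)^{j-1}(a_j/a_k)^{j-1}$. Since $a_k\to+\infty$, \eqref{lin} follows by dominated convergence.

Now let $\beta>\max(L\rho(\mathcal G),\rho(\mathcal G'))$, and choose $L'>L$ with $L'\rho(\mathcal G)<\beta$. Applying \eqref{lin} to $\mathcal G'$ gives $S_k(\mathcal G';t_k)\leq L't_k$ for $k$ large. Applying it to $\mathcal G$, with $\beta/L'$ in place of $\beta$, gives $S_k(\mathcal G;L't_k)=O(t_k)$. By \eqref{faa}, $\vert\mathcal G\circ\mathcal G'\vert_k\,t_k^k=O(t_k)$. Thus $\rho(\mathcal G\circ\mathcal G')\leq\beta$.
\end{proof}

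\paragraph{Step 5: Changes of charts have type zero.}
\begin{lemma}\label{lem_trans}
Let $h,h'\in\Reach$, and let $K$ be a compact subset of the domain of $\kappa=\theta_{h'}^{-1}\theta_h$. The family of germs of $\kappa$ at the points of $K$ has type $0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_span}, after splitting $K$ into finitely many compact sets, we can find $Y_1,\dots,Y_d\in\mathfrak g$ such that the matrix $\mathbf Z$ with columns $\theta_h^*Y_i$ is invertible on $K$. Let $\mathbf Z'$ be the matrix with columns $\theta_{h'}^*Y_i$. We have $D\kappa\cdot\mathbf Z=\mathbf Z'\circ\kappa$. For a fixed $x\in K$, we write this as
\begin{equation}\label{ode}
D\kappa=\big(\mathbf Z'\circ\kappa-D\kappa\cdot(\mathbf Z-\mathbf Z(x))\big)\cdot\mathbf Z(x)^{-1}.
\end{equation}
Let $m\geq1$ bound the norms of $\mathbf Z^{-1}$ on $K$ and of $\mathbf Z'$ on $\kappa(K)$. Fix $\lambda>0$ and set $t=\lambda/a_k$. We have $a_{j+1}\leq a_k$ for $j\leq k-1$. Hence, by Lemma \ref{lem_fields} and dominated convergence, for $k$ large and all $x\in K$,
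$$
S_{k-1}(\mathbf Z,x;t)\leq\frac1{2m},\qquad S_{k-1}(\mathbf Z',\kappa(x);4m^2t)\leq m .
$$
We prove by induction that $S_l(\kappa,x;t)\leq4m^2t$ for $0\leq l\leq k$. The sum is empty for $l=0$. Assume the bound for some $l\leq k-1$, and set $\Sigma=\sum_{j=0}^l\vert D\kappa\vert_{j,x}t^j$. By \eqref{leib}, \eqref{faa} and \eqref{ode},
$$
\Sigma\leq m\Big(2m+\frac\Sigma{2m}\Big).
$$
Hence $\Sigma\leq4m^2$, and $S_{l+1}(\kappa,x;t)\leq t\Sigma\leq4m^2t$.

For $l=k$ we obtain $\vert\kappa\vert_{k,K}\leq4m^2(a_k/\lambda)^{k-1}$. The type is thus at most $1/\lambda$, and $\lambda$ is arbitrary.
\end{proof}

\paragraph{Step 6: From small balls to the ball $B_R$.}
The union of the sets $\varphi(\theta(\B))$, for $\varphi\in B_R$, is relatively compact in $M$. By transitivity, it is covered by finitely many sets $\theta_i(\B)$, where each $\theta_i$ is one of the charts $\theta_h$ and $\theta_1=\theta$.

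For $0\leq r\leq R$, let $\mathcal P_r$ be the family of germs $(\theta_i^{-1}\varphi\theta,x)$, for all $i$, with $\varphi\in B_r$, $x\in\B$ and $\varphi(\theta(x))\in\theta_i(\B)$. These families are bounded and increase with $r$, and $\mathcal F\subset\mathcal P_R$. We set $L=\vert\mathcal P_R\vert_1$.

Let $\mathcal T$ be the family of germs of the maps $\theta_j^{-1}\theta_i$ at the points of the compact sets $2\B\cap\theta_i^{-1}(\theta_j(\B))$. By Lemma \ref{lem_trans}, $\rho(\mathcal T)=0$. Since $\mathcal P_0\subset\mathcal T$, we also have $\rho(\mathcal P_0)=0$.

Let $\delta=R/n$, and let $\mathcal Q$ be the family of germs of the maps $\theta_i^{-1}\psi\theta_i$, with $\psi\in B_\delta$, at the points of $\B$. By Lemma \ref{lem_resc}, we can fix the integer $n$ so large that these maps send $\B$ into $2\B$ and $\rho(\mathcal Q)\leq1/(2L)$. Lemma \ref{lem_type} gives $\rho(\mathcal T\circ\mathcal Q)\leq1/(2L)$.

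Let $r+\delta\leq R$ and let $(\theta_j^{-1}\varphi\theta,x)\in\mathcal P_{r+\delta}$. By \eqref{balls}, we can write $\varphi=\psi\chi$ with $\psi\in B_\delta$ and $\chi\in B_r$. Choose $i$ such that $\chi(\theta(x))\in\theta_i(\B)$. Near $x$ we have
$$
\theta_j^{-1}\varphi\theta=(\theta_j^{-1}\theta_i)\circ(\theta_i^{-1}\psi\theta_i)\circ(\theta_i^{-1}\chi\theta).
$$
Thus $\mathcal P_{r+\delta}\subset(\mathcal T\circ\mathcal Q)\circ\mathcal P_r$. Since $\vert\mathcal P_r\vert_1\leq L$, Lemma \ref{lem_type} gives
$$
\rho(\mathcal P_{r+\delta})\leq\max\big(1/2,\rho(\mathcal P_r)\big).
$$
After $n$ iterations we obtain $\rho(\mathcal F)\leq\rho(\mathcal P_R)\leq1/2$, which contradicts \eqref{typeone}. Hence $(a_k)$ is bounded, and Theorem \ref{thm_entire} follows from Step 3.

\begin{thebibliography}{99}

\bibitem{AC} A. Agrachev, M. Caponigro, \emph{Controllability on the group of diffeomorphisms}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 2503--2509.

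\bibitem{Ar} S. Arguill\`ere, \emph{Sub-Riemannian geometry and geodesics in Banach manifolds}, arXiv:1601.00827.

\bibitem{AT} S. Arguill\`ere, E. Tr\'elat, \emph{Sub-Riemannian structures on groups of diffeomorphisms}, J. Inst. Math. Jussieu 16 (2017), 745--785. Statements are numbered as in arXiv:1409.8378.

\bibitem{Arn} V. I. Arnol'd, \emph{Geometrical methods in the theory of ordinary differential equations}, second edition, Springer, 1988.

\bibitem{BHM} M. Bauer, P. Harms, P. W. Michor, \emph{Regularity and completeness of half-Lie groups}, arXiv:2302.01631.

\bibitem{BM} S. Bochner, D. Montgomery, \emph{Locally compact groups of differentiable transformations}, Ann. of Math. 47 (1946), 639--653.

\bibitem{BV} M. Bruveris, F.-X. Vialard, \emph{On completeness of groups of diffeomorphisms}, J. Eur. Math. Soc. 19 (2017), 1507--1544.

\bibitem{F} Q. Feng, \emph{Homogeneity for open partitions of pairs of reals}, Trans. Amer. Math. Soc. 339 (1993), 659--684.

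\bibitem{LZ} E. Le Donne, R. Z\"ust, \emph{Space of signatures as inverse limits of Carnot groups}, ESAIM Control Optim. Calc. Var. 27 (2021).

\bibitem{L} C. Lobry, \emph{Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs}, Czechoslovak Math. J. 22 (1972), 230--237.

\bibitem{Mo} R. Montgomery, \emph{A tour of subriemannian geometries, their geodesics and applications}, American Mathematical Society, 2002.

\bibitem{Na} I. Nakai, \emph{Separatrices for non solvable dynamics on $\C,0$}, Ann. Inst. Fourier 44 (1994), 569--599.

\bibitem{NR1} D. N. Nenning, A. Rainer, \emph{On groups of H\"older diffeomorphisms and their regularity}, Trans. Amer. Math. Soc. 370 (2018), 5761--5794.

\bibitem{NR2} D. N. Nenning, A. Rainer, \emph{The Trouv\'e group for spaces of test functions}, arXiv:1711.01196.

\bibitem{O} H. Omori, \emph{On Banach-Lie groups acting on finite dimensional manifolds}, T\^ohoku Math. J. 30 (1978), 223--250.

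\bibitem{P} R. S. Palais, \emph{A global formulation of the Lie theory of transformation groups}, Mem. Amer. Math. Soc. 22 (1957).

\bibitem{St} S. Sternberg, \emph{Local contractions and a theorem of Poincar\'e}, Amer. J. Math. 79 (1957), 809--824.

\bibitem{Su} H. J. Sussmann, \emph{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc. 180 (1973), 171--188.

\bibitem{T} A. Trouv\'e, \emph{Diffeomorphisms groups and pattern matching in image analysis}, Int. J. Comput. Vis. 28 (1998), 213--221.

\bibitem{Y} L. Younes, \emph{Shapes and diffeomorphisms}, Springer, 2010.

\end{thebibliography}

\end{document}
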